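\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ipw}{\mathrm{ipw}}

\title{The Price of Heterogeneous Effects in Sensitivity Analysis\\ for Full Matching with a Binary Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang, Kreuels, May and Small test the effect ratio in a full matching without assuming constant effects, but they derive their sensitivity analysis under Fisher's hypothesis of no effect on anyone. We determine the cost of closing this gap for a binary outcome, with matched sets of size $n$ and hidden bias at most $\Gamma>1$. First, we find the exact value to which the parameter of their analysis must be raised to protect, in large samples, the hypothesis that the effect ratio is at most zero. It grows like $n(\Gamma^2-1)$. For sets of eight, an analysis run at $1.1$ guarantees protection only up to about $\Gamma=1.014$. Second, we give a closed-form test of this hypothesis that is valid in finite samples for every full matching. Suppose the instrument is in fact randomized and multiplies the odds of the outcome by a common factor $\omega$, while baseline risks vary arbitrarily across sets. Then the test is consistent once $\omega/\Gamma>1+2(\Gamma-1)/(n+\Gamma-1)$, whereas worst-case inverse probability weighting needs $\omega$ to exceed a threshold that tends to $\Gamma^2$. Third, we prove a lower bound for all tests. The excess of our threshold over $\Gamma$ has the optimal order, uniformly in $n\geq3$ and $\Gamma>1$. For fixed $\Gamma$, the best possible threshold is $\Gamma[1+(\Gamma-1)\max\{1,4/(\Gamma+1)\}/n+o(1/n)]$, and our test attains this expansion.
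\end{abstract}

\section{Introduction}

\subsection{Motivation: How robust is a positive effect ratio?}
\citet{kang} used the sickle cell trait as an instrument to study whether malaria causes stunting. They placed 110 carriers and 774 noncarriers in a full matching, so the matched sets held at least eight children on average. The outcome was binary. The estimand was the effect ratio $\lambda$ of \citet{baiocchi}: the total effect of the instrument on the outcome divided by its total effect on the exposure. They found evidence that $\lambda>0$ and reported that the evidence withstands a hidden bias of $\Gamma=1.1$.

The sensitivity analysis in that paper is presented as a statement about $\lambda=0$. Its derivation, in the supplement, assumes Fisher's sharp null hypothesis that no child is affected. If all effects have the same sign, the two hypotheses agree. The instrumental variable assumptions do not restrict the signs, however, and $\lambda=0$ is a weak null hypothesis that allows effects to cancel. We ask how much of the reported robustness carries over to the weak null, and how much any other test could retain.

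\subsection{A yardstick for sensitivity analyses}
Following the idea of design sensitivity \citep{ros04}, we judge a test by its behavior when there is a real effect and, unknown to the analyst, no hidden bias. Suppose the instrument multiplies the odds of the outcome by $\omega$ in every matched set, and each set has its own baseline risk. The \emph{detection threshold} of a test is the value of $\omega$ above which its power tends to one, whatever the distribution of baseline risks.

For the sharp null, the analysis of \citet{ros02} at bias $\Gamma$ has threshold $\Gamma$. A test that must also be valid for the weak null may need a larger threshold. The smallest possible increase is the price of allowing heterogeneous effects.

\subsection{Existing tests of the weak null}
For matched pairs there is no such price. \citet{fog20} gave a studentized sensitivity analysis for the average effect in pairs, and \citet{flkk} extended it to the effect ratio. \citet{wilson} recently studied randomization inference and sensitivity analysis for pairs with binary outcomes.

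Larger sets are harder. For binary outcomes, \citet{fsms} use integer programming to find the least favorable potential outcomes compatible with the data. \citet{fog23} showed that, within a large class of statistics, a procedure that bounds the worst-case expectation under the weak null must be conservative under constant effects. He also gave a valid procedure, which weights each set by the inverse of a worst-case assignment probability.

Both methods can lose a great deal by our yardstick. In Section \ref{sec:opt} we show that maximizing over compatible potential outcomes, with the statistic of \citet{kang}, gives no finite threshold. Worst-case weighting has a threshold that tends to $\Gamma^2$ as the sets grow. To our knowledge, the size of the unavoidable loss has not been determined.

\subsection{Results}
Proposition \ref{prop:sharp} gives the exact inflation that the analysis of \citet{kang} needs in large samples. For sets of size $n$ and small biases, the excess $\Gamma-1$ must be multiplied by $n-1$.

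Proposition \ref{prop:valid} gives a new statistic that is valid for the weak null. It uses the fact that the $n-1$ subjects who share an instrument value reveal all but one of the set's potential outcomes at that value.

Proposition \ref{prop:opt} compares this statistic with all valid tests. For $n\geq3$, the best threshold exceeds $\Gamma$ by a relative amount of exact order $(\Gamma-1)/(n+\Gamma-1)$, and we find the limiting constant as $n\to\infty$. The price of heterogeneity is therefore zero for pairs and positive for every larger size, and it vanishes as the sets grow. The losses of the sharp-null analysis and of worst-case weighting both increase with $n$. All proofs are in the Supplementary Materials.

\section{Methods}

\subsection{Notation}
There are $I$ matched sets, and set $i$ has $n_i\geq2$ subjects. Subject $j$ has a binary instrument $Z_{ij}$, an exposure $D_{ij}$ and a binary outcome $R_{ij}$. At instrument value $z$, the exposure and outcome would be $d_{zij}$ and $r_{zij}$. We assume the exclusion restriction and monotonicity, and label the instrument so that $d_{1ij}\geq d_{0ij}$, strictly for at least one subject. The effect ratio is
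\[
\lambda=\frac{\sum_i\tau_i}{\sum_{i,j}(d_{1ij}-d_{0ij})},\qquad \tau_i=\sum_{j}(r_{1ij}-r_{0ij}).
\]
We test $H_0:\lambda\leq0$, which is the same as $\sum_i\tau_i\leq0$, at a level $\alpha\in(0,1/2)$. As in \citet{kang}, inference is conditional on the matched sets and the potential outcomes.

In a full matching, each set has one subject, the \emph{singleton}, whose instrument value differs from all the others. In a pair we take the subject with $Z=1$. If a singleton has $Z=0$, we replace $(Z,R,r_1,r_0)$ in that set by $(1-Z,1-R,1-r_0,1-r_1)$. This changes neither $\tau_i$, nor the difference in mean outcomes, nor the model \eqref{eq:model} below. So we may assume that every singleton has $Z=1$.

We drop the index $i$ when discussing one set and write $k=n-1$. Let $Y$ be the singleton's outcome and let $C=\sum_jR_j$. The set is \emph{discordant} if $1\leq C\leq k$. Its difference in mean outcomes is
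\[
\delta=Y-\frac{C-Y}{k}=\begin{cases}(n-C)/k,&Y=1,\\ -C/k,&Y=0.\end{cases}
\]
If $\delta_j$ denotes the value of $\delta$ when $j$ is the singleton, then $\sum_j\delta_j=\tau$. The statistic of \citet{kang} for $\lambda=0$ is $T(0)=I^{-1}\sum_in_i\delta_i$. We write $\chi(\cdot)$ for an indicator.

\subsection{Sensitivity model and detection threshold}
The \emph{bias is at most $\Gamma$} if the singletons of different sets are chosen independently and
\begin{equation}\label{eq:model}
P(j\text{ is the singleton of set }i)=\frac{o_{ij}}{\sum_lo_{il}}\qquad\text{for some }o_{ij}\in[1,\Gamma].
\end{equation}
This is the model of \citet{ros02} used by \citet{kang}. Throughout, we put
\[
t=\Gamma-1,\qquad A(a)=n+ta.
\]
Thus $A(a)$ is the sum of the odds $o_j$ when $a$ of them equal $\Gamma$ and the rest equal one.

To compare tests, consider studies in which every set has size $n$. A test may be randomized and may use all the observed instruments, exposures and outcomes. A sequence of tests is \emph{valid at $\Gamma$} if its largest rejection probability, over all populations satisfying $H_0$ and \eqref{eq:model}, has upper limit at most $\alpha$ as $I\to\infty$.

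A \emph{logit alternative} with odds ratio $\omega>1$ generates independent and identically distributed sets as follows. A baseline risk $p$ is drawn from a distribution $\mu$ on $(0,1)$. Given $p$, the subjects' pairs of potential outcomes are independent, with
\[
P(r_{0j}=1)=p,\qquad P(r_{1j}=1)=\frac{\omega p}{1-p+\omega p}.
\]
The singleton is chosen uniformly. The exposures may be any that satisfy our assumptions, for example $D=Z$.

The \emph{detection threshold} of a test is the infimum of the numbers $G\geq1$ such that its power tends to one under every logit alternative with $\omega>G$. We write $G_n(\Gamma)$ for the infimum of the thresholds of all tests valid at $\Gamma$.

\subsection{The sharp-null analysis applied to the weak null}\label{sec:sharp}
Suppose the analysis of \citet{kang} is run at a nominal parameter $\Gamma'\geq1$. Its upper bound on the one-sided p-value of $T(0)$ is
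\begin{equation}\label{eq:pval}
P_B\Big(\sum_i\frac{n_i^2}{n_i-1}B_i\geq\sum_i\frac{n_i^2}{n_i-1}Y_i\Big),
\end{equation}
where the data are held fixed and the $B_i$ are independent Bernoulli variables with means $\bar p_i=\Gamma'C_i/(\Gamma'C_i+n_i-C_i)$.\footnote{The simplified statistic displayed in their supplement has $n_i$ where $T(0)$ has $n_i^2$. We follow $T(0)$. The two versions give the same test when the sets have equal size, as they do in part (b) of Proposition \ref{prop:sharp}.} The analysis rejects when \eqref{eq:pval} is at most $\alpha$. Let $M$ be the number of discordant sets, and define
\[
F_n(\Gamma)=\Gamma\,\frac{k\Gamma+1}{\Gamma+k},\qquad
H_n(\Gamma)=\frac{k\{F_n(\Gamma)-1\}+\sqrt{k^2\{F_n(\Gamma)-1\}^2+4F_n(\Gamma)}}{2}.
\]

\begin{proposition}\label{prop:sharp}
Let $n\geq2$ and $\Gamma\geq1$.
\begin{enumerate}
\item[(a)] If $\Gamma'>H_n(\Gamma)$, there are $c_1,c_2>0$, depending only on $(n,\Gamma,\Gamma')$, with the following property. In every full matching with sets of size at most $n$, under $H_0$ and bias at most $\Gamma$,
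\[
P(\text{the analysis rejects and }M\geq m)\leq c_1e^{-c_2m}\qquad\text{for all }m\geq0.
\]
\item[(b)] If $\Gamma'<H_n(\Gamma)$, there are populations with sets of size $n$, $\lambda=0$ and bias at most $\Gamma$ in which the analysis rejects with probability tending to one.
\end{enumerate}
\end{proposition}

For pairs, $H_2(\Gamma)=\Gamma$. In general, $H_n(\Gamma)-1\sim(n-1)(\Gamma-1)$ as $\Gamma\downarrow1$. For fixed $\Gamma>1$, $H_n(\Gamma)\sim n(\Gamma^2-1)$ as $n\to\infty$. Hence no fixed nominal parameter protects against a given positive bias at all set sizes.

The populations in (b) have equally many sets of two kinds. In a set of kind A, every potential outcome is $0$, except that one subject has $r_1=1$. In a set of kind B, every potential outcome is $1$, except that one subject has $r_1=0$. The effects cancel, but the bias makes the first exception more likely to be observed than the second.

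\subsection{A statistic for the weak null}\label{sec:stat}
The probabilities in \eqref{eq:model} lie between $1/A(k)$ and $\Gamma/A(1)$. In our notation, the worst-case weighting of \citet{fog23} gives
\[
g^{\ipw}=\begin{cases}\delta A(1)/\Gamma,&Y=1,\\ \delta A(k),&Y=0.\end{cases}
\]
Subject $j$ contributes at most $\delta_j$ to its expectation, so $E(g^{\ipw})\leq\tau$.

Now suppose that $s=\sum_jr_{0j}$ were known, and replace both $A(1)$ and $A(k)$ by $A(s)$. At the odds $o_j=\Gamma^{r_{1j}}$, the expectation would be $\tau A(s)/A(s+\tau)$, which is at most $\tau$ whatever the sign of $\tau$. A similar normalization, estimated by regression on covariates, appears in the superpopulation bounds of \citet{yad}. In a matched set no regression is needed, because $s$ is either $C-Y$ or $C-Y+1$. We guard against the less favorable value. When events are uncommon, a partial correction is enough.

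Specifically, let
\[
\phi_c=\begin{cases}\dfrac{n}{2(k-c)},&n\geq8\text{ and }c<n/2-1,\\[6pt] 1,&\text{otherwise.}\end{cases}
\]
This is nondecreasing in $c$ and lies in $[1/2,1]$. Put $a_c=\max(c-\phi_c,1)$ and $b_c=\min(c+\phi_c,k)$, and define
\begin{equation}\label{eq:g}
g=\begin{cases}\delta A(a_C)/\Gamma,&Y=1,\\ \delta A(b_C),&Y=0.\end{cases}
\end{equation}
Each set uses its own size in these formulas. Note that $g\geq g^{\ipw}$ always, and that $g=0$ unless the set is discordant.

\begin{proposition}\label{prop:valid}
In every full matching with a binary outcome and bias at most $\Gamma$, $E(g_i)\leq\tau_i$ for every $i$. Consequently, the test that rejects $H_0$ when
\begin{equation}\label{eq:test}
\sum_ig_i>(\Gamma+1)\Big\{\tfrac12\log(1/\alpha)\sum_in_i^2\Big\}^{1/2}
\end{equation}
has level at most $\alpha$ for every $I$.
\end{proposition}

The critical value in \eqref{eq:test} is crude. In large samples one can studentize instead, as \citet{kang} do when $\Gamma=1$, and can also test other values of $\lambda$. Let $g_i[v]$ be the statistic \eqref{eq:g} computed from the binary outcomes $\chi(R_{ij}-\lambda_0D_{ij}>v)$, formed before any recoding, and put $g_i(\lambda_0)=\int g_i[v]\,dv$. The integral is a sum over the gaps between the set's adjusted responses, and $g_i(0)=g_i$.

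\begin{corollary}\label{cor}
Suppose that $\lambda\leq\lambda_0$, the bias is at most $\Gamma$, set sizes and exposures are uniformly bounded, and $\liminf_I I^{-1}\sum_i\mathrm{Var}\{g_i(\lambda_0)\}>0$. Then the one-sided $t$-test applied to $g_1(\lambda_0),\ldots,g_I(\lambda_0)$ has asymptotic level at most $\alpha$.
\end{corollary}

\subsection{The optimal threshold}\label{sec:opt}
Under a logit alternative, $P(Y=1\mid C=c)=\omega c/(\omega c+n-c)$, whatever $\mu$ is. Therefore
\begin{equation}\label{eq:cond}
E(g\mid C=c)=\frac{c(n-c)}{k(\omega c+n-c)}\Big\{\frac{\omega}{\Gamma}A(a_c)-A(b_c)\Big\}.
\end{equation}
By the law of large numbers, the test \eqref{eq:test} has detection threshold at most
\[
\omega_n(\Gamma)=\Gamma\max_{1\leq c\leq k}\frac{A(b_c)}{A(a_c)}.
\]
Our main result shows how little room is left below this value.

\begin{proposition}\label{prop:opt}
Let $\Gamma>1$ and $t=\Gamma-1$.
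\begin{enumerate}
\item[(a)] For pairs, $G_2(\Gamma)=\omega_2(\Gamma)=\Gamma$. For every $n\geq3$,
\[
\frac{t}{12n+102t}\;\leq\;\frac{G_n(\Gamma)}{\Gamma}-1\;\leq\;\frac{\omega_n(\Gamma)}{\Gamma}-1\;\leq\;\frac{2t}{n+t}.
\]
\item[(b)] For fixed $\Gamma$,
\[
\lim_{n\to\infty}n\Big\{\frac{G_n(\Gamma)}{\Gamma}-1\Big\}
=\lim_{n\to\infty}n\Big\{\frac{\omega_n(\Gamma)}{\Gamma}-1\Big\}
=(\Gamma-1)\max\Big\{1,\frac{4}{\Gamma+1}\Big\}.
\]
\end{enumerate}
\end{proposition}

The lower bounds hold for all tests because we construct null populations whose observed data have exactly the distribution of a logit alternative. In (b), the hardest baseline risks are near $1/2$ when $\Gamma<3$ and near $0$ when $\Gamma>3$.

We can now compare the earlier methods.
\begin{itemize}
\item The sharp-null analysis has threshold $\Gamma'$, because $E(Y-\bar p\mid C)$ has the sign of $\omega-\Gamma'$ in every discordant set. By Proposition \ref{prop:sharp}, validity forces this threshold to be at least $H_n(\Gamma)$.
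\item For worst-case weighting, \eqref{eq:cond} holds with $a_c=1$ and $b_c=k$. Its threshold is $\Gamma A(k)/A(1)=F_n(\Gamma)$. This equals $\omega_n(\Gamma)$ for $n\leq4$, is strictly larger for $n\geq5$, and tends to $\Gamma^2$.
\item Maximizing the p-value of $T(0)$ over all compatible potential outcomes gives no finite threshold. To see this, fix $\omega$, take $D=Z$, and let $\mu$ put equal mass on $\epsilon$ and $1-\epsilon$. The limit of $T(0)$ is $O(\epsilon)$. Yet a fraction $1-O(\epsilon)$ of the sets can be completed to kinds A and B in equal numbers, and the rest can be given no effect and no bias. Under this null, $T(0)$ can have expectation $(n/2)\{\Gamma/A(1)-1/A(k)\}-O(\epsilon)$. For small $\epsilon$, the maximal p-value tends to one.
\end{itemize}

\section{Numerical Comparison and the Malaria Study}
Table \ref{tab} evaluates the three closed-form expressions. With sets of eight and $\Gamma=2$, the properly inflated sharp-null analysis needs an odds ratio above $16.5$. Worst-case weighting needs one above $3.33$. Any odds ratio above $2.4$ suffices for the new test.

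\begin{table}[ht]
\centering
\caption{Odds ratio above which each method is consistent while protecting the weak null against bias $\Gamma$.}\label{tab}
\medskip
\begin{tabular}{rrccc}
$n$&$\Gamma$&Sharp-null analysis, $H_n$&Worst-case weighting, $F_n$&New test, $\omega_n$\\ \hline
2&2&2.00&2.00&2.00\\
8&1.1&1.89&1.18&1.13\\
8&2&16.53&3.33&2.40\\
8&4&66.98&10.55&5.71\\
20&2&51.64&3.71&2.14\\
50&2&141.26&3.88&2.05
\end{tabular}
\end{table}

In the malaria study, the reported upper p-values are $0.041$ at $\Gamma'=1.1$ and $0.074$ at $\Gamma'=1.2$. Solving $H_8(\Gamma)=1.1$ gives $\Gamma\approx1.014$, and larger sets lower this value. It is a worst-case guarantee for the procedure, so it does not show that a bias of this size explains those particular data. We do not have the data and have not reanalyzed them. The published analysis is unaffected as a test of the sharp null.

\section{Summary}
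With a binary outcome and sets larger than pairs, a sensitivity analysis for Fisher's hypothesis can greatly overstate the robustness of a conclusion about the effect ratio. Raising its parameter repairs it in large samples, at a cost that grows linearly in the set size. Weighting each set according to its own number of events reduces the relative cost to order $(\Gamma-1)/(n+\Gamma-1)$, and no valid test improves on that order.

The optimality statements concern $H_0:\lambda\leq0$, a common set size, and the worst case over logit alternatives, which include perfect compliance. A test may do better at a particular distribution of baseline risks or exposures. We make no optimality claim for Corollary \ref{cor} when $\lambda_0\neq0$, and we have not found the exact value of $G_n(\Gamma)$ for fixed $n\geq3$.

\appendix

\section{Supplementary Materials: The Sharp-Null Analysis}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
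Define
\[
\ell=\frac{n^2\Gamma}{(\Gamma'+k)(\Gamma+k)},\qquad u=\frac{n^2\Gamma'}{(k\Gamma'+1)(k\Gamma+1)}.
\]
The function $f(z)=z(z+k)/(kz+1)$ is strictly increasing for $z>0$, and $H_n(\Gamma)$ is the positive solution of $f(z)=F_n(\Gamma)$. Since $u/\ell=f(\Gamma')/F_n(\Gamma)$, the difference $u-\ell$ has the sign of $\Gamma'-H_n(\Gamma)$. Also, $\ell$ is nondecreasing in $n$ and $u$ is nonincreasing in $n$.

Let $W_i=n_i^2(Y_i-\bar p_i)/(n_i-1)$ and $W=\sum_iW_i$. Let $M_i$ indicate that set $i$ is discordant. Then $|W_i|\leq2nM_i$, and the weighted sum of the $B_i$ in \eqref{eq:pval} has variance at most $n^2M$. By Cantelli's inequality and $\alpha<1/2$, rejection implies $W\geq-n\sqrt M$. By Chebyshev's inequality, \eqref{eq:pval} is at most $n^2M/W^2$ when $W>0$.

(a) In a set of size $n$, we have $C\geq1$ if $Y=1$ and $C\leq k$ if $Y=0$. Hence
\[
W_i=\frac{n^2\delta}{\Gamma'C+n-C}\leq\ell\,g^{\ipw}\quad\text{if }Y=1,\qquad
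W_i=\frac{n^2\Gamma'\delta}{\Gamma'C+n-C}\leq u\,g^{\ipw}\quad\text{if }Y=0.
\]
By the monotonicity of $\ell$ and $u$, the same bounds hold in smaller sets. Put $\zeta=(u-\ell)/(4k)>0$. Since $|g_i^{\ipw}|\geq M_i/k$,
\[
W_i\leq\frac{u+\ell}{2}\,g_i^{\ipw}-\frac{u-\ell}{2}\,|g_i^{\ipw}|\leq\frac{u+\ell}{2}\,g_i^{\ipw}-2\zeta M_i.
\]
The variables $X_i=W_i+\zeta M_i$ are independent. Under $H_0$ they satisfy $\sum_iE(X_i)\leq-\zeta E(M)$, and $|X_i|\leq LM_i$ with $L=2n+\zeta$. Take $\theta=\zeta/L^2$ and use $e^z\leq1+z+z^2$ for $|z|\leq1$. This gives
\[
E\exp\Big(\theta\sum_iX_i\Big)\leq\exp\{(-\theta\zeta+\theta^2L^2)E(M)\}=1.
\]
If the analysis rejects and $M\geq m\geq(2n/\zeta)^2$, then $\sum_iX_i\geq\zeta M-n\sqrt M\geq\zeta m/2$. By Markov's inequality this has probability at most $e^{-\theta\zeta m/2}$. Smaller values of $m$ are covered by the choice of $c_1$.

(b) Take $\lfloor I/2\rfloor$ sets of each of the kinds A and B from Section \ref{sec:sharp}, and one set with no effects if $I$ is odd. Let $d_{1ij}=1$, $d_{0ij}=0$ and $o_{ij}=\Gamma^{r_{1ij}}$. Exclusion and monotonicity hold, and $\lambda=0$.

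In a set of kind A, $W_i=n^2/(\Gamma'+k)$ with probability $\Gamma/(\Gamma+k)$, and otherwise $W_i=0$. In a set of kind B, $W_i=-n^2\Gamma'/(k\Gamma'+1)$ with probability $1/(k\Gamma+1)$, and otherwise $W_i=0$. Thus $W/I\to(\ell-u)/2>0$ in probability, and \eqref{eq:pval} tends to zero in probability.
\end{proof}

\section{Supplementary Materials: Validity of the New Statistic}\label{app:valid}
We describe the potential outcomes of a set by three counts:
\[
s=\sum_jr_{0j},\qquad x=\#\{j:(r_{0j},r_{1j})=(0,1)\},\qquad y=\#\{j:(r_{0j},r_{1j})=(1,0)\}.
\]
Then $0\leq x\leq n-s$, $0\leq y\leq s$, $\tau=x-y$ and $\sum_jr_{1j}=s+\tau$.

\begin{proof}[Proof of Proposition \ref{prop:valid}]
Fix a set, and let $g_j$ be the value of $g$ when $j$ is the singleton. It depends only on the type $(r_{0j},r_{1j})$:
\[
\begin{array}{cccl}
\text{type}&\text{number}&C&\text{value of }g\\ \hline
(0,1)&x&s+1&g_{01}=A(a_{s+1})(k-s)/(\Gamma k)\\
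(1,1)&s-y&s&g_{11}=A(a_s)(n-s)/(\Gamma k)\\
(1,0)&y&s-1&g_{10}=-A(b_{s-1})(s-1)/k\\
(0,0)&n-s-x&s&g_{00}=-A(b_s)s/k
\end{array}
\]
We must show that $\sum_jo_j(g_j-\tau)\leq0$ for all $o\in[1,\Gamma]^n$. This is clear if no $g_j$ exceeds $\tau$, so assume that one does.

At $o_j=\Gamma^{r_{1j}}$, the odds sum to $A(s+\tau)$. Write each $A(\cdot)$ in the table as $A(s)$ plus a remainder and use $\sum_j\delta_j=\tau$. This shows that $\sum_jo_j(g_j-\tau)=t(Q/k-\tau^2)$ at these odds, where
\begin{align*}
Q={}&x(k-s)(a_{s+1}-s)+y(s-1)(s-b_{s-1})\\
&-(s-y)(n-s)(s-a_s)-(n-s-x)s(b_s-s).
\end{align*}
The maximum over $o$ exceeds this value by $t\mathcal E$, where
\[
\mathcal E=\sum_{j:\,r_{1j}=1}(\tau-g_j)_++\sum_{j:\,r_{1j}=0}(g_j-\tau)_+.
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
Q/k+\mathcal E\leq\tau^2.
\end{equation}

\emph{First, we show that $Q\leq k|\tau|$.} There are four cases.
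\begin{enumerate}
\item[(i)] If $s=0$, then $y=0$ and $a_1=1$, so $Q=kx=k|\tau|$.
\item[(ii)] If $s=n$, then $x=0$ and $b_k=k$, so $Q=ky=k|\tau|$.
\item[(iii)] Suppose $1\leq s\leq k$, and either $n\leq7$ or $s\geq n/2$. Then $\phi_{s-1}=\phi_{s+1}=1$, so $a_{s+1}=b_{s-1}=s$. Since $a_s\leq s\leq b_s$, we obtain the stronger bound $Q\leq0$.
\item[(iv)] Suppose $n\geq8$ and $1\leq s<n/2$. If $y=0$, then $Q\leq x(k-s)\leq k\tau$. If $y\geq1$, put $\phi=\phi_{s-1}=n/\{2(n-s)\}$. Then $a_{s+1}-s\leq1-\phi$, $s-b_{s-1}=1-\phi$ and $b_s-s\geq\phi$. Also $s-a_s\geq\phi$ unless $s=1$, in which case $s-y=0$. Substituting $x=y+\tau$ and $2\phi(n-s)=n$ gives
\begin{align*}
Q&\leq(1-\phi)\{y(k-1)+\tau(k-s)\}-\phi\{2s(n-s)-yn-\tau s\}\\
&=y\{(1-\phi)(k-1)+\phi n\}-ns+\tau\{(1-\phi)(k-s)+\phi s\}\\
&\leq n(y-s)+k|\tau|\;\leq\;k|\tau|.
\end{align*}
\end{enumerate}
Because $\tau$ is an integer, \eqref{eq:goal} follows whenever $\mathcal E=0$. This includes $\tau=0$, since $g_j\geq0$ when $r_{1j}=1$ and $g_j\leq0$ when $r_{1j}=0$. From now on assume $\mathcal E>0$.

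\emph{Second, let $\tau<0$.} Since $A(\cdot)\geq n>k$, we have $g_{00}\leq-s\leq\tau$ and $g_{10}\leq-(s-1)$. Only type $(1,0)$ can contribute to $\mathcal E$, and only if $\tau=-s$, that is, $x=0$ and $y=s$. Each of these $s$ subjects contributes at most one, so $\mathcal E\leq|\tau|$. If $s\geq2$, the left side of \eqref{eq:goal} is at most $2|\tau|\leq\tau^2$. If $s=1$, then $Q=-k(b_1-1)\leq0$, and \eqref{eq:goal} again holds.

\emph{Third, let $\tau>0$.} Some $g_j$ exceeds $\tau$ and $\mathcal E>0$. So types $(0,1)$ and $(1,1)$ are both present, $1\leq s\leq k$, and $\tau$ lies strictly between $g_{01}$ and $g_{11}$.

If $g_{01}<\tau<g_{11}$, then $a_{s+1}\geq a_s$ gives $g_{01}/g_{11}\geq1-1/(n-s)$. Hence
\[
\mathcal E=x(\tau-g_{01})\leq\frac{x\tau}{n-s}\leq\tau.
\]
If $g_{11}<\tau<g_{01}$, then $a_{s+1}-a_s\leq1$ and $a_{s+1}\geq s$ give $g_{11}/g_{01}\geq A(a_s)/A(a_{s+1})\geq1-1/s$. Hence
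\[
\mathcal E=(s-y)(\tau-g_{11})\leq\frac{(s-y)\tau}{s}\leq\tau.
\]
So \eqref{eq:goal} holds if $\tau\geq2$, and it holds in case (iii).

There remains $\tau=1$ in case (iv). Here $g_{01}$ and $g_{11}$ both have the form $A(a_c)(n-c)/(\Gamma k)$ with $1\leq c\leq(n+1)/2$. Since $A(a_c)\geq\Gamma a_c$, this is at least $a_c(n-c)/k$. For $c=1$ the last expression equals one. For $c=2$ it is at least $(6/5)(6/7)>1$, because $n\geq8$. For $c\geq3$ it is at least $2\cdot(1/2)=1$. Thus $\tau=1$ cannot lie strictly between $g_{01}$ and $g_{11}$, and this case does not occur. This proves $E(g)\leq\tau$.

Finally, the $g_i$ are independent, $-\Gamma n_i\leq g_i\leq n_i$, and $\sum_iE(g_i)\leq0$ under $H_0$. The inequality of \citet{hoef} gives
\[
P\Big(\sum_ig_i>z\Big)\leq\exp\Big\{-\frac{2z^2}{(\Gamma+1)^2\sum_in_i^2}\Big\},\qquad z>0,
\]
so \eqref{eq:test} has level at most $\alpha$.
\end{proof}

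\begin{proof}[Proof of Corollary \ref{cor}]
Apply Proposition \ref{prop:valid} for each $v$ and integrate, using $\int\{\chi(a>v)-\chi(b>v)\}\,dv=a-b$. This yields
\[
\sum_iE\{g_i(\lambda_0)\}\leq(\lambda-\lambda_0)\sum_{i,j}(d_{1ij}-d_{0ij})\leq0.
\]
The $g_i(\lambda_0)$ are independent and uniformly bounded, and their total variance diverges. By Lyapunov's theorem, their centered and standardized sum is asymptotically standard Normal. By Chebyshev's inequality, their sample variance equals their average variance, plus the sample variance of their means, plus $o_p(1)$. The second term is nonnegative, so the $t$-test is asymptotically conservative. This last step is the argument of \citet{kang} for $\Gamma=1$.
\end{proof}

\section{Supplementary Materials: The Optimal Threshold}
Let $\beta_m(v;p)=\binom mvp^v(1-p)^{m-v}$. A \emph{population measure} $\Pi$ is a finite measure on the potential outcomes of one set that is invariant under relabeling the $n$ subjects. It is determined by the measure it gives to the counts $(s,x,y)$ of Section \ref{app:valid}. Its \emph{table} is
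\[
P_z(v)=\frac1n\int\sum_j\chi\Big(r_{1j}=z,\ \sum_{l\neq j}r_{0l}=v\Big)\,d\Pi,\qquad z\in\{0,1\},\quad0\leq v\leq k.
\]
The table is linear in $\Pi$. It gives the distribution of $(Y,C-Y)$, up to normalization, when there is no bias. For a distribution $\nu$ on $(0,1)$ and $e\geq0$, we say that $\Pi$ has table $(\nu,e)$ if
\[
P_1(v)=(1+e)\int p\,\beta_k(v;p)\,d\nu,\qquad P_0(v)=\int(1-p)\,\beta_k(v;p)\,d\nu.
\]

We need two lemmas, which are proved in Section \ref{app:lemmas}. The first turns a population measure into a biased null population that imitates a logit alternative. The second builds such a measure from individual effects that leave no trace in the observed data.

\begin{lemma}\label{lem:tilt}
If $\Pi$ has table $(\nu,e)$ and $\int\tau A(s+\tau)\,d\Pi<0$, then $G_n(\Gamma)\geq\Gamma(1+e)$. Also, $G_n(\Gamma)\geq\Gamma$ for every $n\geq2$.
\end{lemma}

\begin{lemma}\label{lem:hide}
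Let $p\sim\nu$ and, given $p$, let $s$ be Binomial$(n,p)$. Let $x$ and $y$ be random integers with $0\leq x\leq n-s$ and $0\leq y\leq s$ such that
\begin{equation}\label{eq:flux}
E\{x\,\chi(s=v)\}=E\{y\,\chi(s=v+1)\},\qquad0\leq v\leq k.
\end{equation}
If $E(y)-E\{(x-y)^2\}\geq\kappa>0$, then for every $h>0$,
\[
\frac{G_n(\Gamma)}{\Gamma}-1\geq\frac{t\kappa}{t\kappa/h+K_h},\qquad
K_h=n\int p(1-p)\{n+t+tk(1+h)p\}\,d\nu.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:opt}]
\emph{Upper bounds.} Proposition \ref{prop:valid} and \eqref{eq:cond} give $G_n(\Gamma)\leq\omega_n(\Gamma)$. For $n=2$ we have $a_1=b_1=1$, so $\omega_2(\Gamma)=\Gamma$, and Lemma \ref{lem:tilt} gives $G_2(\Gamma)=\Gamma$. In general,
\[
\frac{A(b_c)}{A(a_c)}-1\leq\frac{2t\phi_c}{A(a_c)}\leq\frac{2t}{n+t}.
\]
As $n\to\infty$, uniformly in $1\leq c\leq k$ and with $p=c/n$,
\[
n\,\frac{2t\phi_c}{A(a_c)}=\frac{t}{\max(1-p,1/2)\,(1+tp)}+o(1).
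\]
The denominator is concave on $[0,1/2]$ and increasing on $[1/2,1]$. Its minimum is therefore at $p=0$ or $p=1/2$, and equals $\min\{1,(\Gamma+1)/4\}$. This proves the upper bounds in (a) and (b).

\emph{Lower bound in (a).} For a given $\nu$, write $w_v=\int\beta_n(v;p)\,d\nu$ and $w_{n+1}=0$. Let $n\geq3$ and let $\nu$ be the Beta$(1,n/3)$ distribution. Then
\[
w_0=\frac14,\qquad\frac{w_{v+1}}{w_v}=\frac{n-v}{n-v-1+n/3}\leq1\quad(0\leq v\leq k).
\]
Take $y=\chi(s\geq1)$ and, given $s$, let $x$ be Bernoulli with mean $w_{s+1}/w_s$. Both sides of \eqref{eq:flux} equal $w_{v+1}$. Moreover, $E(y)=3/4$ and
\[
E\{(x-y)^2\}=w_1+\sum_{v=1}^n(w_v-w_{v+1})=2w_1\leq\frac12.
\]
So Lemma \ref{lem:hide} applies with $\kappa=1/4$. Since $\int p\,d\nu\leq3/n$ and $\int p^2\,d\nu\leq18/n^2$, we have $K_h\leq3(n+t)+18(1+h)t$. The choice $h=1/12$ gives the bound $t/(12n+102t)$.

\emph{Lower bound in (b).} Let $\nu$ be uniform on a fixed interval $[p_-,p_+]\subset(0,1/2)$. Put
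\[
\bar x_v=\frac{(v+1)w_{v+1}}{w_v}=(n-v)\,E\Big(\frac{p}{1-p}\,\Big|\,s=v\Big)\leq n-v.
\]
The equality is the binomial form of the empirical Bayes identity of \citet{robbins}. It follows from $(v+1)\beta_n(v+1;p)=(n-v)\beta_n(v;p)\,p/(1-p)$. Take $y=s$. Given $s$, let $x$ be $\bar x_s$ rounded at random to an adjacent integer, with mean $\bar x_s$. Then \eqref{eq:flux} holds, and
\[
E(y)=n\int p\,d\nu,\qquad E\{(x-y)^2\}\leq\frac14+E\{(\bar x_s-s)^2\}.
\]

We claim that $E\{(\bar x_s-s)^2\}=o(n)$. Fix a small $\eta>0$ and let $J=[p_-+\eta,p_+-\eta]$. The number $(n+1)(p_+-p_-)w_v$ is the probability that a Beta$(v+1,n-v+1)$ variable falls in $[p_-,p_+]$. By Chebyshev's inequality, this probability and the one for $v+1$ are $1-O(1/n)$, uniformly over $v/n\in J$. Hence $w_{v+1}/w_v=1+O(1/n)$ and $\bar x_v-v=O(1)$ there.

For the other values of $s$, note that $\bar x_s-s=E\{(np-s)/(1-p)\mid s\}$. By the Jensen and Cauchy--Schwarz inequalities,
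\[
E\{(\bar x_s-s)^2\chi(s/n\notin J)\}\leq4\big[E\{(np-s)^4\}\,P(s/n\notin J)\big]^{1/2}\leq4n\,P(s/n\notin J)^{1/2}.
\]
The last probability tends to $2\eta/(p_+-p_-)$. Since $\eta$ is arbitrary, the claim follows.

Lemma \ref{lem:hide} now applies with $\kappa=n\int p\,d\nu-o(n)$. For each fixed $h$, it gives
\[
\liminf_{n\to\infty}n\Big\{\frac{G_n(\Gamma)}{\Gamma}-1\Big\}\geq\frac{t\int p\,d\nu}{\int p(1-p)\{1+t(1+h)p\}\,d\nu}.
\]
Let $h\downarrow0$ and shrink the interval to a point $p\in(0,1/2)$. The right side tends to $t/\{(1-p)(1+tp)\}$. Letting $p\downarrow0$ gives $t$, and letting $p\uparrow1/2$ gives $4t/(\Gamma+1)$. The larger of these equals the upper bound.
\end{proof}

\section{Supplementary Materials: Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Let $\widetilde\Pi$ be the probability measure proportional to $A(s+\tau)\,\Pi$. Draw the potential outcomes of $I$ sets independently from $\widetilde\Pi$. Give every subject $d_1=1$, $d_0=0$ and odds $o_j=\Gamma^{r_{1j}}$. The bias is at most $\Gamma$. The mean of $\tau$ under $\widetilde\Pi$ is negative, so $H_0$ holds with probability tending to one. By conditioning on the potential outcomes, we see that any test valid at $\Gamma$ rejects with probability at most $\alpha+o(1)$.

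In each set, subject $j$ is the singleton with probability $\Gamma^{r_{1j}}/A(s+\tau)$. The denominator cancels the factor in $\widetilde\Pi$, so
\[
P(Y=z,\ C-Y=v)\propto\Gamma^zP_z(v).
\]
This is the distribution of $(Y,C-Y)$ under the logit alternative with $\omega=\Gamma(1+e)$ and $d\mu\propto(1-p+\omega p)\,d\nu$. Take $D=Z$ in that alternative as well. Both models are invariant under relabeling subjects, so the entire observed data have the same distribution in both. No valid test can therefore be consistent at this $\omega$, and $G_n(\Gamma)\geq\omega$.

For the last assertion, let $r_{1j}=r_{0j}$ be independent Bernoulli$(p)$ variables given $p\sim\nu$. This measure has table $(\nu,0)$. The same construction then satisfies $H_0$ with probability one and imitates $\omega=\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $\Pi_0$ be the population measure given by the distribution of $(s,x,y)$. Its table satisfies
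\begin{align*}
nP_1(v)&=E\{x\,\chi(s=v)\}+E\{(s-y)\chi(s=v+1)\}=(v+1)P(s=v+1),\\
nP_0(v)&=E\{(n-s-x)\chi(s=v)\}+E\{y\,\chi(s=v+1)\}=(n-v)P(s=v),
\end{align*}
where we used \eqref{eq:flux}. Since $(v+1)\beta_n(v+1;p)=np\,\beta_k(v;p)$ and $(n-v)\beta_n(v;p)=n(1-p)\beta_k(v;p)$, the table is $(\nu,0)$.

Summing \eqref{eq:flux} over $v$ gives $E(\tau)=0$. Multiplying by $v$ before summing gives $E(sx)=E\{(s-1)y\}$, that is, $E(s\tau)=-E(y)$. Hence
\[
\int\tau A(s+\tau)\,d\Pi_0=t\{E(\tau^2)-E(y)\}\leq-t\kappa.
\]

Next, put $p'=(1+h)p/(1+hp)$. Let $\Pi^p$ make the subjects independent, with $r_{0j}\leq r_{1j}$, $E(r_{0j})=p$ and $E(r_{1j})=p'$. Define $\Pi_1=\int(1+hp)\,\Pi^p\,d\nu$. Because $(1+hp)p'=(1+h)p$ and $(1+hp)(1-p')=1-p$, the table of $\Pi_1$ is $(\nu,h)$. By independence,
\[
\int\tau A(s+\tau)\,d\Pi^p=\sum_jE\Big\{(r_{1j}-r_{0j})A\Big(\sum_lr_{1l}\Big)\Big\}=n(p'-p)A(1+kp').
\]
Now $(1+hp)(p'-p)=hp(1-p)$ and $p'\leq(1+h)p$, so $\int\tau A(s+\tau)\,d\Pi_1\leq hK_h$.

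Finally, take any $e$ with $0<e<t\kappa/(t\kappa/h+K_h)$, which implies $e<h$. The measure $\Pi=(1-e/h)\Pi_0+(e/h)\Pi_1$ has table $(\nu,e)$, and
\[
\int\tau A(s+\tau)\,d\Pi\leq-t\kappa+e(t\kappa/h+K_h)<0.
\]
Lemma \ref{lem:tilt} gives $G_n(\Gamma)\geq\Gamma(1+e)$. Taking the supremum over $e$ completes the proof.
\end{proof}

\end{document}
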